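\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\oR{\overline{\R}}
\def\ox{\bar x}
\def\ov{\bar v}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\QG}{QG}
\DeclareMathOperator{\RQG}{RQG}

\begin{document}
\title{Quadratic Growth and Strong Metric Subregularity of the
Subdifferential without Twice Epi-differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
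\maketitle

\begin{abstract}
This paper improves a theorem of Chieu, Trang and Tuan on the equivalence of
quadratic growth, strong metric subregularity of the subdifferential at a local
minimizer, and positive definiteness of the subgradient graphical derivative.
We prove the equivalence in a strictly larger class of functions, called
asymptotically prox-regular, and we replace twice epi-differentiability by an
explicit bound on the gap between the lower and upper second subderivatives.
The bound and the resulting estimate of the moduli are optimal for every pair of
subderivatives that a weakly convex function can have. With no bound on the gap,
uniform positive definiteness is shown to be equivalent to a radial form of
quadratic growth, with the same modulus. It is strictly stronger than pointwise
positive definiteness, which answers a question of Chieu, Hien, Nghia and Tuan.
The original equivalence is also obtained for path differentiable Lipschitz
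functions whose subdifferential is semismooth$^*$.
\end{abstract}

\section{Introduction}

Quadratic growth controls the distance to a minimizer by function values, while
strong metric subregularity of the subdifferential controls it by subgradients.
The first property is the one that second-order sufficient conditions provide.
The second is the one that many proofs of linear convergence require
\cite{DL18}. It is therefore useful to know when they coincide.

For convex functions they do, and both are described by positive definiteness of
the subgradient graphical derivative, as Arag\'on Artacho and Geoffroy
\cite{AG08,AG14} proved. Without convexity, strong subregularity at a local
minimizer still implies quadratic growth, by a result of Drusvyatskiy,
Mordukhovich and Nghia \cite{DMN14}. Drusvyatskiy and Ioffe \cite{DI15} obtained
the converse for subdifferentially continuous semi-algebraic functions.

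Chieu, Hien, Nghia and Tuan \cite{CHNT21} treated two further classes, by
separate arguments. One consists of the variationally convex functions. The
other consists of the subdifferentially continuous, prox-regular, twice
epi-differentiable functions; it contains the composite models of \cite{MS20}
and, by \cite{OM26}, all definable functions that are subdifferentially
continuous and prox-regular. Chieu, Trang and Tuan \cite[Theorem 4.1]{CTT22}
then allowed the addition, to a function of this second class, of a function
that is twice differentiable in the extended sense.

Two later results use neither twice epi-differentiability nor definability.
Liao, Ding and Zheng \cite{LDZ24} derived an error bound for weakly convex
functions whose growth modulus exceeds the weak convexity constant.
Dom\'inguez Corella and L\^e \cite{CL24} characterized growth of general
functions by stability of the minimizers of tilted problems, which gives no
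control of the other stationary points.

Thus the known results tolerate either an arbitrary loss of convexity with no
second-order oscillation, or arbitrary oscillation with little loss of
convexity. We ask for the exact trade-off. Let $a\le b$ be the lower and upper
second subderivatives of $f$ at a stationary point. Suppose that $f$ satisfies
the prox-regularity inequality with a quadratic form $\rho$, up to an error that
is negligible at second order. Our main result, Theorem~\ref{main}, states that
all the equivalences of \cite[Theorem 4.1]{CTT22} hold as soon as
\begin{equation}\label{intro}
\sup_{0<a(w)<\infty}\ \rho(w)\Big(\frac1{a(w)}-\frac1{b(w)}\Big)<1 .
\end{equation}
Twice epi-differentiability is the case $a=b$, and variational convexity
corresponds to $\rho=0$. Discarding the term $1/b(w)$ leads to the condition of
\cite{LDZ24}. Even for $a=b$ the theorem covers more functions than
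\cite{CTT22}, and it removes the prox-regularity assumption from
\cite[Corollary 4.1]{CTT22}. Theorem~\ref{opt} shows that \eqref{intro} is
optimal for every triple $(a,b,\rho)$ arising from a weakly convex function.

Two more results do not need \eqref{intro}. Theorem~\ref{radial} identifies the
growth property that corresponds to uniform positive definiteness.
Theorem~\ref{ss} gives the full conclusion of \cite[Theorem 4.1]{CTT22} under a
semismoothness assumption, for functions that need not be prox-regular, twice
epi-differentiable or definable.

Section 2 fixes the notation. Section 3 introduces asymptotic prox-regularity,
develops its calculus, and determines the possible values of the subgradient
graphical derivative. Section 4 contains the results on quadratic growth, and
Section 5 some closing comments.

\section{Preliminaries}

We follow the terminology of \cite{RW98}. Put $\oR:=\R\cup\{\infty\}$, and let
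$\B_\ve(x)$ be a closed ball and $\B:=\B_1(0)$. All functions under study are
proper and lower semicontinuous (lsc) around the reference point. The proximal,
regular and limiting subdifferentials are written $\partial_pf$,
$\widehat\partial f$ and $\partial f$. We use the conventions $1/\infty=0$ and
$\inf\emptyset=\infty$.

\begin{definition}[\cite{RW98}]
Let $\ov\in\partial f(\ox)$ and
$$\Delta_tf(w):=\frac{f(\ox+tw)-f(\ox)-t\la\ov,w\ra}{\frac12t^2}\qquad(t>0).$$
The \emph{second subderivative} $d^2f(\ox|\ov)$ is the function whose epigraph
is the outer limit of $\epi\Delta_tf$ as $t\downarrow0$. The inner limit defines
the \emph{upper second subderivative} $\bar d^2f(\ox|\ov)$. The function $f$ is
\emph{twice epi-differentiable} at $\ox$ for $\ov$ if the two coincide.
\end{definition}

Both functions are lsc and positively homogeneous of degree $2$. We have
$d^2f(\ox|\ov)(w)=\liminf_{t\downarrow0,\,w'\to w}\Delta_tf(w')$. For every $u$
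and every $t_k\downarrow0$ there are $u_k\to u$ with
\begin{equation}\label{rec}
\limsup_{k\to\infty}\Delta_{t_k}f(u_k)\le\bar d^2f(\ox|\ov)(u).
\end{equation}

\begin{definition}[\cite{RW98}]
The \emph{subgradient graphical derivative} $D\partial f(\ox|\ov)$ is defined as
follows: $z\in D\partial f(\ox|\ov)(w)$ if there are sequences with
\begin{equation}\label{seq}
t_k\downarrow0,\qquad(w_k,z_k)\to(w,z),\qquad
\ov+t_kz_k\in\partial f(\ox+t_kw_k).
\end{equation}
\end{definition}

A standard penalization argument produces elements of this derivative.

\begin{lemma}\label{pen}
Let $p$ be a $C^1$ function, $t_k\downarrow0$, $w_k\to w$ and $\ve_k\to0$.
Suppose that $\Delta_{t_k}f(w_k)$ is finite and
$$\Delta_{t_k}f(u)-p(u)\ge\Delta_{t_k}f(w_k)-p(w_k)-\ve_k
\quad\text{for all }u\in\B_1(w).$$
Then $\frac12\nabla p(w)\in D\partial f(\ox|\ov)(w)$.
\end{lemma}

\begin{proof}
For large $k$, let $u_k$ minimize $\Delta_{t_k}f-p+\|\cdot-w_k\|^2$ over
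$\B_1(w)$. Then $\|u_k-w_k\|^2\le\ve_k$, so $u_k\to w$. Fermat's rule gives
$\ov+t_k\big(\frac12\nabla p(u_k)+w_k-u_k\big)\in\widehat\partial f(\ox+t_ku_k)$
for large $k$.
\end{proof}

\begin{definition}[\cite{RW98}]
A function $\varphi$ is \emph{twice differentiable at $\ox$ in the extended
sense}, with Hessian $H=\nabla^2\varphi(\ox)$, if it is Lipschitz around $\ox$,
differentiable at $\ox$, and
$\nabla\varphi(x)=\nabla\varphi(\ox)+H(x-\ox)+o(\|x-\ox\|)$ for $x$ outside a
set of measure zero. For mappings the property is required of each component.
\end{definition}

By \cite[Theorem 13.2]{RW98}, such a function is strictly differentiable at
$\ox$, and
\begin{gather}
\partial\varphi(x)\subset\nabla\varphi(\ox)+H(x-\ox)+o(\|x-\ox\|)\B,\label{sd}\\
\varphi(x)=\varphi(\ox)+\la\nabla\varphi(\ox),x-\ox\ra
+\tfrac12\la H(x-\ox),x-\ox\ra+o(\|x-\ox\|^2).\notag
\end{gather}
The matrix $H$ is symmetric. Indeed, $\Delta_t\varphi(u)\to\la Hu,u\ra$ and
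$\nabla\Delta_t\varphi(u)\to2Hu$ in $L^\infty_{\rm loc}$, so $2Hu$ is the
gradient of $\la Hu,u\ra$. Hence, uniformly in $v\in\partial\varphi(x)$,
\begin{equation}\label{two}
\varphi(x')-\varphi(x)-\la v,x'-x\ra
=\tfrac12\la H(x'-x),x'-x\ra+o\big(\|x-\ox\|^2+\|x'-\ox\|^2\big).
\end{equation}
If $f=\varphi+\psi$ and $\ov:=-\nabla\varphi(\ox)\in\partial\psi(\ox)$, then
\cite[Theorem 3.1]{CTT22} gives
\begin{equation}\label{sum}
D\partial f(\ox|0)(w)=Hw+D\partial\psi(\ox|\ov)(w),\qquad
d^2f(\ox|0)(w)=\la Hw,w\ra+d^2\psi(\ox|\ov)(w).
\end{equation}

\section{Asymptotic prox-regularity}

Poliquin and Rockafellar \cite{PR96} based their second-order theory on the fact
that the prox-regularity inequality passes to the difference quotients. In the
limit, an error of smaller than quadratic order disappears. This suggests the
following notion. Throughout, $R$ is a symmetric matrix of any signature, and
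$$\rho(u):=\la Ru,u\ra .$$

\begin{definition}
A function $f$ is \emph{asymptotically prox-regular} at $\ox$ for
$\ov\in\partial f(\ox)$, with matrix $R$, if for every $\ve>0$ there is
$\delta>0$ such that
\begin{equation}\label{apr}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac12\rho(x'-x)
-\ve\big(\|x-\ox\|^2+\|x'-\ox\|^2+\|v-\ov\|^2\big)
\end{equation}
for all $x,x'\in\B_\delta(\ox)$ and $v\in\partial f(x)\cap\B_\delta(\ov)$.
\end{definition}

Prox-regularity together with subdifferential continuity amounts to \eqref{apr}
with $\ve=0$, for some $\delta>0$ and $R=rI$. If $f$ is subdifferentially
continuous and variationally convex, one can take $R=0$. The new class is stable
under two operations that do not preserve prox-regularity.

\begin{proposition}\label{psum}
Let $\psi$ be asymptotically prox-regular at $\ox$ for $\ov$ with matrix $R$,
and let $\varphi$ be twice differentiable at $\ox$ in the extended sense. Then
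$\varphi+\psi$ is asymptotically prox-regular at $\ox$ for
$\nabla\varphi(\ox)+\ov$ with matrix $R-\nabla^2\varphi(\ox)$.
\end{proposition}

\begin{proof}
Near $\ox$, each $v\in\partial(\varphi+\psi)(x)$ can be written as $v_1+v_2$ with
$v_1\in\partial\varphi(x)$ and $v_2\in\partial\psi(x)$. By \eqref{sd},
$\|v_2-\ov\|\le\|v-\nabla\varphi(\ox)-\ov\|+O(\|x-\ox\|)$. It remains to add
\eqref{two} for $v_1$ to \eqref{apr} for $\psi$ and $v_2$.
\end{proof}

Next consider $\psi=g\circ F$ under the following assumptions, taken from
\cite{CTT22}.
\begin{itemize}
\item[(C)] $F:\R^n\to\R^m$ is twice differentiable at $\ox\in\dom\psi$ in the
extended sense. The function $g$ is lsc, convex, and Lipschitz with constant
$\ell$ around $F(\ox)$ relative to its domain. There is $\kappa\ge0$ with
$d(x,\dom\psi)\le\kappa\,d(F(x),\dom g)$ for $x$ near $\ox$.
\end{itemize}
Let $L$ be a Lipschitz constant of $F$ around $\ox$. For
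$\ov\in\partial\psi(\ox)$ put $\tau:=\ell+\kappa(\ell L+\|\ov\|+1)$ and
$$\Lambda_\tau:=\{y\in\partial g(F(\ox))\cap\tau\B\mid\nabla F(\ox)^*y=\ov\},
\qquad H_y:=\sum_{i=1}^my_i\nabla^2F_i(\ox).$$
For smooth $F$, multiplier bounds of this form appear in \cite{MS20}.

\begin{proposition}\label{pcomp}
Under {\rm(C)}, $\psi$ is asymptotically prox-regular at $\ox$ for each
$\ov\in\partial\psi(\ox)$. One can use any $R$ such that $R+H_y$ is positive
semidefinite for all $y\in\Lambda_\tau$.
\end{proposition}

\begin{proof}
Such matrices exist because $\Lambda_\tau$ is bounded. It suffices to prove
\eqref{apr} for regular subgradients, since it then extends to limiting ones by
passing to the limit.

Fix $x$ near $\ox$ and $v\in\widehat\partial\psi(x)\cap\B_1(\ov)$. Let $(x',u)$
be near $(x,F(x))$ with $u\in\dom g$, and put $e:=\|F(x')-u\|$. By (C), $\dom g$
is closed near $F(\ox)$, and there is $x''\in\dom\psi$ with
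$\|x''-x'\|\le\kappa e$. Therefore
\begin{align*}
g(u)+\tau e&\ge\psi(x'')+(\tau-\ell-\ell L\kappa)e\\
&\ge\psi(x)+\la v,x'-x\ra+(\tau-\ell-\ell L\kappa-\kappa\|v\|)e
-o(\|x'-x\|+e).
\end{align*}
The coefficient of $e$ is nonnegative. So $(v,0)$ is a regular subgradient of
$(x',u)\mapsto g(u)+\tau\|F(x')-u\|$ at $(x,F(x))$. The sum and chain rules for
Lipschitz data \cite[10.10 and 10.49]{RW98} yield
$$y\in\partial g(F(x))\cap\tau\B\quad\text{with}\quad v\in\partial\la y,F\ra(x).$$
Now let $x'$ be any point near $\ox$. Convexity of $g$, and \eqref{two} applied
to the functions $\pm F_i$, give, uniformly in $y\in\tau\B$,
\begin{align*}
\psi(x')-\psi(x)&\ge\la y,F(x')-F(x)\ra\\
&=\la v,x'-x\ra+\tfrac12\la H_y(x'-x),x'-x\ra
+o\big(\|x-\ox\|^2+\|x'-\ox\|^2\big).
\end{align*}
By \eqref{sd} and the closedness of $\gph\partial g$, every cluster point of $y$
as $(x,v)\to(\ox,\ov)$ lies in $\Lambda_\tau$. Thus the least eigenvalue of
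$R+H_y$ is at least $-o(1)$, and \eqref{apr} follows.
\end{proof}

\begin{example}[The class is larger than that of \cite{CTT22}]\label{exclass}
Let $\phi(s):=\int_0^st^2\sin(t^{-2})\,dt$, the twice differentiable function of
\cite[Example 3.2]{CTT22}. Define $f(x):=x_1^2$ if $x_2=\phi(x_1)$, and
$f(x):=\infty$ otherwise. By Propositions~\ref{psum} and~\ref{pcomp}, $f$ is
asymptotically prox-regular at $0$ for $0$. It is also twice epi-differentiable
there, with second subderivative $2w_1^2$ if $w_2=0$ and $\infty$ otherwise.

Suppose that $f=\varphi+\psi$ near $0$, where $\varphi$ is twice differentiable
at $0$ in the extended sense, and $\psi$ is subdifferentially continuous and
prox-regular at $0$ for $\ov=-\nabla\varphi(0)$. The function
$\chi(s):=\psi(s,\phi(s))$ is Lipschitz near $0$ and strictly differentiable at
$0$, with $\chi'(0)=\ov_1$. Wherever $\chi'(s)$ exists,
$$(\chi'(s)-\lambda\phi'(s),\lambda)\in\widehat\partial\psi(s,\phi(s))
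\quad\text{for all }\lambda\in\R.$$
This vector is close to $\ov$ when $(s,\lambda)$ is close to $(0,\ov_2)$. By
prox-regularity there is $r>0$ such that, for each such $\lambda$, the bounded
function $\chi'(s)-\lambda\phi'(s)+rs$ is nondecreasing on its dense domain near
$0$. Using two values of $\lambda$, we find that the continuous function
$\phi'(s)=s^2\sin(s^{-2})$ has bounded variation near $0$. This is false, so no
such decomposition exists.
\end{example}

We turn to the subgradient graphical derivative. When $f$, $\ox$ and $\ov$ are
understood, write
$$a:=d^2f(\ox|\ov),\qquad b:=\bar d^2f(\ox|\ov).$$
Let $f$ be asymptotically prox-regular with matrix $R$. Dividing \eqref{apr} by
$\frac12t_k^2$ shows that, for sequences as in \eqref{seq} and any $u_k\to u$,
\begin{equation}\label{lim}
\liminf_{k\to\infty}\big[\Delta_{t_k}f(u_k)-\Delta_{t_k}f(w_k)\big]
\ge2\la z,u-w\ra-\rho(u-w).
\end{equation}
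Taking $u_k=0$ shows that $\Delta_{t_k}f(w_k)$ is bounded above. Taking
$(x,v)=(\ox,\ov)$ in \eqref{apr} gives
\begin{equation}\label{low}
\ov\in\partial_pf(\ox),\qquad-\rho\le a\le b,\qquad a(0)=b(0)=0.
\end{equation}
Define
$$\Gamma:=\big\{(w,z)\ \big|\ a(w)+2\la z,u-w\ra-\rho(u-w)\le b(u)
\ \text{ for all }u\in\R^n\big\}.$$
The choice $u=0$ shows that $a(w)<\infty$ whenever $(w,z)\in\Gamma$.

Finally, let $f_0$ be a proper lsc function such that $f_0+\frac12\rho$ is convex
and $\ov\in\partial f_0(\ox)$. We denote by $\mathcal F(f_0)$ the set of all
functions that have these properties and the same $a$ and $b$ as $f_0$. They
satisfy \eqref{apr} with $\ve=0$.

\begin{theorem}\label{range}
{\rm(a)} If $f$ is asymptotically prox-regular at $\ox$ for $\ov$ with matrix
$R$, then $\gph D\partial f(\ox|\ov)\subset\Gamma$.

{\rm(b)} For every $f_0$ as above,
$\Gamma=\bigcup_{f\in\mathcal F(f_0)}\gph D\partial f(\ox|\ov)$.
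\end{theorem}

\begin{proof}
For (a), take sequences as in \eqref{seq}, choose $u_k\to u$ by \eqref{rec}, and
use \eqref{lim} together with $\liminf_k\Delta_{t_k}f(w_k)\ge a(w)$.

For (b), fix $(w,z)\in\Gamma$. The substitution
$f\mapsto f(\ox+\cdot)-f(\ox)-\la\ov,\cdot\ra+\frac12\rho$ adds $\rho$ to $a$ and
$b$, and replaces $R$ by $0$. It maps $(w,z)$ to $(w,z+Rw)$, both in $\Gamma$ and
in the graph of the derivative. So we may assume that $\ox=\ov=0$, $R=0$, and
$f_0$ is convex with $f_0\ge0=f_0(0)$. In particular $a\ge0$.

Put $c:=2\la z,w\ra-a(w)$. The definition of $\Gamma$ and the homogeneity of $b$
give $c\ge0$ and
\begin{equation}\label{minor}
2\mu\la z,u\ra-\mu^2c\le b(u)\quad\text{for all }u\in\R^n,\ \mu>0.
\end{equation}
For suitable $t_i\downarrow0$ we shall take
$$f:=\max\Big\{f_0,\ \sup_{i\ge1}L_i\Big\},\qquad
L_i(x):=t_i\la z,x\ra-\tfrac12(c+1/i)t_i^2 .$$
This function is lsc and convex, and $f\ge0=f(0)$ because $L_i(0)<0$. Since
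$f\ge f_0$, we have $d^2f(0|0)\ge a$ and $\bar d^2f(0|0)\ge b$. With $\mu=t_i/t$,
\begin{equation}\label{Li}
2t^{-2}L_i(tu)=2\mu\la z,u\ra-\mu^2(c+1/i)\le2\mu\|z\|\|u\|.
\end{equation}

\emph{Step 1: choice of the scales.} The set
$C:=\{(u,\xi)\in\epi b\mid\|u\|\le1,\ \xi\le1\}$ is compact. On $C$ the
$1$-Lipschitz functions $d(\cdot,\epi\Delta_tf_0)$ tend to $0$ pointwise, hence
uniformly. Thus
$$\delta(t):=\sup_{0<t'\le t}\ \max_{p\in C}d(p,\epi\Delta_{t'}f_0)$$
is nondecreasing, bounded by $\sqrt2$, and tends to $0$ as $t\downarrow0$.

Choose a countable set $Q\subset\dom a$ such that $\{(u,a(u))\mid u\in Q\}$ is
dense in $\{(u,a(u))\mid u\in\dom a\}$. Let $(q_k)$ list each element of $Q$
infinitely often. Choose $(t_1,w_1),(s_1,u_1),(t_2,w_2),\dots$ successively, so
that $0<s_k\le t_k$, $t_{k+1}\le s_k/(k+1)$, $\delta(kt_k)\le1/k$, and
\begin{align*}
&\|w_k-w\|\le\tfrac1k,&&\Delta_{t_k}f_0(w_k)\le a(w)+\tfrac1k,
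&&L_i(t_kw_k)\le0\quad(i<k),\\
&\|u_k-q_k\|\le\tfrac1k,&&\Delta_{s_k}f_0(u_k)\le a(q_k)+\tfrac1k,
&&L_i(s_ku_k)\le0\quad(i\le k).
\end{align*}
In each line, the first two conditions can be met at arbitrarily small scales by
the definition of $a$. The remaining conditions hold at all sufficiently small
scales.

\emph{Step 2: $d^2f(0|0)=a$.} Using \eqref{Li} for $i>k$, we get
$$\Delta_{s_k}f(u_k)\le\max\{a(q_k)+1/k,\ 2\|z\|\|u_k\|/k\}.$$
Hence $d^2f(0|0)\le a$ on $Q$. Lower semicontinuity extends this to $\dom a$.

\emph{Step 3: $\bar d^2f(0|0)=b$.} By homogeneity it suffices to consider $u$
with $(u,b(u))\in C$. Choose $u(t)$ with $\|u(t)-u\|\le\delta(t)$ and
$\Delta_tf_0(u(t))\le b(u)+\delta(t)$. By \eqref{minor} and \eqref{Li},
$$2t^{-2}L_i(tu(t))\le b(u)+\xi_i(t),\qquad
\xi_i(t):=2\mu\|z\|\delta(t)-\mu^2/i,\quad\mu=t_i/t.$$
Maximizing over $\mu$ gives $\xi_i(t)\le i\|z\|^2\delta(t)^2$, which tends to $0$
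for each fixed $i$. If $t\le it_i$, this bound is at most $\|z\|^2/i$. If
$t>it_i$, then $\mu<1/i$ and $\xi_i(t)\le3\|z\|/i$. Consequently
$\limsup_{t\downarrow0}\sup_i\xi_i(t)\le0$, and so
$\limsup_{t\downarrow0}\Delta_tf(u(t))\le b(u)$.

\emph{Step 4: $z\in D\partial f(0|0)(w)$.} By \eqref{Li} we have
$\Delta_{t_k}f(u)\ge2\la z,u\ra-c-1/k$ for all $u$, while
$$\Delta_{t_k}f(w_k)\le\max\big\{a(w)+1/k,\ 2\la z,w_k\ra-c,\
2\|z\|\|w_k\|/k\big\}\to a(w)=2\la z,w\ra-c.$$
Lemma~\ref{pen} with $p=2\la z,\cdot\ra$ completes the proof.
\end{proof}

\begin{remark}
If $a=b$ in part (b), then $a+\rho$ is convex and
$\Gamma=\gph\partial(\frac12a)$. The theorem thus describes what becomes of the
formula $D\partial f(\ox|\ov)=\partial\big(\frac12d^2f(\ox|\ov)\big)$ of
\cite[Theorem 13.40]{RW98} when twice epi-differentiability is dropped.
\end{remark}

\section{Quadratic growth and strong metric subregularity}

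A point $\ox\in\dom f$ satisfies the \emph{quadratic growth condition} with
modulus $\kappa>0$ if
\begin{equation}\label{GC}
f(x)\ge f(\ox)+\tfrac\kappa2\|x-\ox\|^2\quad\text{for all $x$ near }\ox.
\end{equation}
The supremum of such $\kappa$ is $\QG(f;\ox)$. The mapping $\partial f$ is
\emph{strongly metrically subregular} at $(\ox,0)\in\gph\partial f$ if
$$\sigma(f):=\liminf_{x\to\ox,\ x\ne\ox}\frac{d(0,\partial f(x))}{\|x-\ox\|}
=\inf\{\|z\|\mid z\in D\partial f(\ox|0)(w),\ \|w\|=1\}$$
is positive. The exact subregularity modulus is then $1/\sigma(f)$. By
compactness, $\sigma(f)=0$ if and only if $0\in D\partial f(\ox|0)(w)$ for some
$w\ne0$; cf.\ \cite[Theorem 4E.1]{DR14}. We also put
\begin{align*}
\alpha(f)&:=\liminf_{x\to\ox,\ x\ne\ox}\frac{f(x)-f(\ox)}{\frac12\|x-\ox\|^2}
=\min_{\|w\|=1}d^2f(\ox|0)(w),\\
\beta(f)&:=\inf\{\la z,w\ra\mid z\in D\partial f(\ox|0)(w),\ \|w\|=1\}.
\end{align*}
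Consider the following assertions.
\begin{itemize}
\item[(i)] The quadratic growth condition \eqref{GC} holds for some $\kappa>0$.
\item[(ii)] $\partial f$ is strongly metrically subregular at $(\ox,0)$, and
$d^2f(\ox|0)\ge0$.
\item[(iii)] $\partial f$ is strongly metrically subregular at $(\ox,0)$, and
$f$ has a local minimum at $\ox$.
\item[(iv)] $\la z,w\ra>0$ whenever $w\ne0$ and $z\in D\partial f(\ox|0)(w)$.
\item[(v)] There is $c>0$ such that $\la z,w\ra\ge c\|w\|^2$ whenever
$z\in D\partial f(\ox|0)(w)$.
\item[(vi)] $d^2f(\ox|0)(w)>0$ for all $w\ne0$.
\end{itemize}
For $f=\varphi+\psi$, the rules \eqref{sum} turn these into the six assertions of
\cite[Theorem 4.1]{CTT22}. The modulus formula of that theorem reads
$\QG(f;\ox)=\beta(f)$.

The next lemma is essentially contained in \cite{DMN14,CHNT21}. We include a
short proof.

\begin{lemma}\label{gen}
Let $0\in\partial_pf(\ox)$. Then $\beta(f)\le\alpha(f)$, and
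$${\rm(v)\Rightarrow(iv)\Rightarrow(iii)\Leftrightarrow(ii)\Rightarrow(i)
\Leftrightarrow(vi)}.$$
Under {\rm(i)} one has $\beta(f)\le\sigma(f)\le\alpha(f)=\QG(f;\ox)$.
\end{lemma}

\begin{proof}
We have $\alpha:=\alpha(f)>-\infty$. Each of (i) and (vi) means that $\alpha>0$,
and then $\QG(f;\ox)=\alpha$. Suppose that $\alpha$ is finite. Choose
$t_k\downarrow0$ and unit vectors $w_k\to w$ with $\Delta_{t_k}f(w_k)\to\alpha$.
Lemma~\ref{pen} with $p=\alpha\|\cdot\|^2$ gives
$\alpha w\in D\partial f(\ox|0)(w)$. It follows that $\beta(f)\le\alpha$, that
$\sigma(f)\le|\alpha|$, and that (iv) forces $\alpha>0$. These three facts are
trivial if $\alpha=\infty$.

Since (iv) also gives $\sigma(f)>0$, it implies (iii). Under (ii) we get
$\alpha\ge\sigma(f)>0$, hence (i) and (iii). The remaining claims are immediate.
\end{proof}

Let $f$ be asymptotically prox-regular at $\ox$ for $0$ with matrix $R$, and let
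$a,b$ refer to $(\ox,0)$. Define
$$\theta(w):=\rho(w)\Big(\frac1{a(w)}-\frac1{b(w)}\Big),\qquad
\theta_f:=\sup\{\theta(w)\mid0<a(w)<\infty\},$$
with $\theta_f:=0$ if there is no such $w$. For $a(w)<\infty$, \eqref{low} allows
us to define
$$m(w):=\begin{cases}
b(w)-\sqrt{(b(w)-a(w))(b(w)+\rho(w))}&\text{if }b(w)<\infty,\\[2pt]
\frac12(a(w)-\rho(w))&\text{if }b(w)=\infty.\end{cases}$$
Put $m_f:=\inf\{m(w)\mid\|w\|=1,\ a(w)<\infty\}$. Here is our main result.

\begin{theorem}\label{main}
Let $f$ be asymptotically prox-regular at $\ox$ for $0$ with matrix $R$, and
suppose that $\theta_f<1$. Then assertions {\rm(i)--(vi)} are equivalent. If they
hold, then
\begin{equation}\label{mod}
\frac{1-\theta_f}2\,\QG(f;\ox)\le m_f\le\beta(f)\le\sigma(f)\le\QG(f;\ox).
\end{equation}
If $f$ is twice epi-differentiable at $\ox$ for $0$, then $\theta_f=0$ for every
admissible $R$, and the last three inequalities in \eqref{mod} are equalities.
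\end{theorem}

\begin{proof}
Fix a unit vector $w$ with $a(w)<\infty$. Write $a_0,b_0,\rho_0$ for the values
of $a,b,\rho$ at $w$. We claim that
\begin{equation}\label{msup}
m(w)=\sup_{0<s\le1}\frac{a_0-s^2\rho_0-b((1-s)w)}{2s}.
\end{equation}
If $b_0=\infty$, only $s=1$ contributes, and the claim is clear. Otherwise the
quotient equals
$$b_0-\frac{b_0-a_0}{2s}-\frac s2(b_0+\rho_0),$$
and $0\le b_0-a_0\le b_0+\rho_0$ by \eqref{low}. For $a_0<b_0$ the supremum is
attained at $s^2=(b_0-a_0)/(b_0+\rho_0)$. For $a_0=b_0$ it is approached as
$s\downarrow0$. This proves \eqref{msup}.

Let $z\in D\partial f(\ox|0)(w)$ with $\|w\|=1$. By Theorem~\ref{range}(a),
$(w,z)\in\Gamma$, and so $a(w)<\infty$. Taking $u=(1-s)w$ in the definition of
$\Gamma$ and using \eqref{msup}, we get $\la z,w\ra\ge m(w)$. Thus, whatever the
value of $\theta_f$,
\begin{equation}\label{mb}
m_f\le\beta(f).
\end{equation}

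Now assume (i), so that $a_0\ge\QG(f;\ox)>0$. For finite $b_0$ we have
$$b_0^2-(b_0-a_0)(b_0+\rho_0)=a_0b_0(1-\theta(w)).$$
Therefore
\begin{equation}\label{mtheta}
m(w)=\omega\,a_0(1-\theta(w)),\qquad
\omega:=\frac{b_0}{b_0+\sqrt{(b_0-a_0)(b_0+\rho_0)}}\in(0,1],
\end{equation}
and $\omega\ge\frac12$ when $\theta(w)\le1$. For $b_0=\infty$ the same formula
holds with $\omega=\frac12$. Hence $m_f\ge\frac12(1-\theta_f)\QG(f;\ox)>0$, and
\eqref{mb} yields (v). Lemma~\ref{gen}, which applies by \eqref{low}, supplies
the other implications and inequalities.

Finally, if $a=b$, then $\theta(w)=0$ and $m(w)=a(w)$, so $m_f=\alpha(f)$.
\end{proof}

\begin{remark}
By Proposition~\ref{psum}, the last assertion of Theorem~\ref{main} contains
\cite[Theorem 4.1]{CTT22}. Example~\ref{exclass} shows that the inclusion is
strict. For $R=0$, \eqref{mod} gives the constant $\frac12$ found for
variationally convex functions in \cite[Theorem 3.11]{CHNT21}. Along a single
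ray, bounding the slope of a convex function by two-sided bounds on its values is
the classical argument behind the monotone density theorem \cite{BGT87}.
\end{remark}

The next theorem shows that $a$, $b$ and $R$ carry no further information about
$\beta(f)$. It also gives the exact condition for subregularity alone. Note that
$\theta_f$, $m_f$ and $\alpha(f)$ are constant on $\mathcal F(f_0)$.

\begin{theorem}\label{opt}
Let $f_0$ be a proper lsc function that satisfies \eqref{GC} and for which
$f_0+\frac12\rho$ is convex. Take $\ov=0$.

{\rm(a)} One has $\inf\{\beta(f)\mid f\in\mathcal F(f_0)\}=m_{f_0}$. Assertion
{\rm(v)} holds with a common constant on $\mathcal F(f_0)$ if and only if
$\theta_{f_0}<1$. If $\theta_{f_0}>1$, some $f\in\mathcal F(f_0)$ satisfies
{\rm(i)} but not {\rm(iv)}.

{\rm(b)} Assertion {\rm(iii)} holds for every $f\in\mathcal F(f_0)$ if and only
if
$$a(w)>\inf_{u\in\R^n}\{b(u)+\rho(u-w)\}\quad\text{for all }w\ne0.$$
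\end{theorem}

\begin{proof}
The condition in (b) says that $(w,0)\notin\Gamma$ for $w\ne0$. So (b) follows
from Theorem~\ref{range}(b).

In (a), the inequality $\ge$ is \eqref{mb}. For the reverse inequality, fix a
unit vector $w$ with $a(w)<\infty$ and a number $\gamma>m(w)$. We keep the
notation $a_0,b_0,\rho_0$, and we look for $f\in\mathcal F(f_0)$ with
$\beta(f)<\gamma$. If $a_0=b_0$, then $\beta(f_0)\le\alpha(f_0)\le a_0=m(w)$, and
$f_0$ will do.

Let $a_0<b_0$. The function $B:=b+\rho$ is lsc and nonnegative, with $B(0)=0$. It
is convex, since its epigraph is an inner limit of convex sets. By \eqref{msup}
and $a_0<b_0$,
$$a_0+\rho_0-2s(\gamma+\rho_0)<B((1-s)w)\quad\text{for all }s\in[0,1].$$
So the compact segment of points $\big((1-s)w,\ a_0+\rho_0-2s(\gamma+\rho_0)\big)$
can be strictly separated from $\epi B$. The separating hyperplane is not
vertical, because both sets contain a point over the origin. We obtain an affine
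function $l\le B$ with
$$l(w)>a_0+\rho_0\ge0,\qquad0\ge l(0)>a_0-\rho_0-2\gamma.$$
Put $\lambda:=(a_0+\rho_0)/l(w)\in[0,1)$ and define $z$ by
$$\lambda l(u)=a_0+\rho_0+2\la z+Rw,u-w\ra\quad\text{for all }u.$$
Since $B\ge0$, we have $\lambda l\le B$, which says exactly that
$(w,z)\in\Gamma$. Moreover $a_0-\rho_0-2\la z,w\ra=\lambda l(0)\ge l(0)$, so
$\la z,w\ra<\gamma$. Theorem~\ref{range}(b) provides the required $f$.

It remains to determine the sign of $m_{f_0}$. It is positive if
$\theta_{f_0}<1$, by Theorem~\ref{main}. It is negative if $\theta_{f_0}>1$, by
\eqref{mtheta}. If $\theta_{f_0}=1$, take unit vectors $w_j$ with
$0<\theta(w_j)\to1$. Then $a(w_j)\theta(w_j)\le\|R\|$, and \eqref{mtheta} gives
$m(w_j)\to0$.
\end{proof}

\begin{example}[The value $\theta_f=1$ must be excluded]
Put $t_k:=2^{-k}$ for $k\in\mathbb Z$. For $c>-1$ define $f_c(0):=0$ and
$$f_c(x):=\tfrac c2x^2+\tfrac12t_k^2-\tfrac32(t_k-|x|)^2
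\quad\text{if }t_{k+1}\le|x|\le t_k.$$
The function $f_c(x)+\frac12(3-c)x^2$ is convex, and
$\partial f_c(t_k)=[ct_k,(3+c)t_k]$. With $y=t_k/|x|\in[1,2]$ we have
$2f_c(x)/x^2=c+y^2-3(y-1)^2$. Hence
$$a(w)=(1+c)w^2,\qquad b(w)=(\tfrac32+c)w^2,\qquad
\theta_{f_c}=\frac{3-c}{(1+c)(3+2c)},\qquad m_{f_c}=c.$$
Every $f_c$ has quadratic growth at $0$, and none is twice epi-differentiable or
semi-algebraic. Theorem~\ref{main} applies precisely when $c>0$, and its bound
$\beta(f_c)\ge c$ is exact. For $c\le0$ all the points $t_k$ are stationary, so
(ii)--(v) fail. The condition that the growth modulus exceed the weak convexity
constant covers only $c>1$.
\end{example}

We now return to composite problems. Besides (C), \cite{CTT22} uses the following
assumption, whose terms are defined in \cite{MS20}.
\begin{itemize}
\item[(P)] For each $y\in\partial g(F(\ox))$ with $\nabla F(\ox)^*y=\ov$, the
function $g$ is parabolically regular at $F(\ox)$ for $y$. It is also
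parabolically epi-differentiable at $F(\ox)$ for every $u$ with
$dg(F(\ox))(u)=\la y,u\ra$.
\end{itemize}
Under (C) and (P), $g\circ F$ is twice epi-differentiable at $\ox$ for $\ov$
\cite[Proposition 3.2]{CTT22}.

\begin{corollary}\label{comp}
Let $f=\varphi+g\circ F$, where $\varphi$ is twice differentiable at $\ox$ in the
extended sense and $\ov:=-\nabla\varphi(\ox)\in\partial(g\circ F)(\ox)$. Assume
{\rm(C)} and {\rm(P)}. Then {\rm(i)--(vi)} are equivalent, and they imply
$\QG(f;\ox)=\beta(f)=\sigma(f)$.
\end{corollary}

\begin{proof}
By Propositions~\ref{psum} and~\ref{pcomp}, $f$ is asymptotically prox-regular at
$\ox$ for $0$. It is twice epi-differentiable there, because the quotients
$\Delta_t\varphi$ converge locally uniformly. Apply Theorem~\ref{main}.
\end{proof}

\begin{remark}
Corollary~\ref{comp} is \cite[Corollary 4.1]{CTT22} without the assumption that
$g\circ F$ is prox-regular. If (P) is dropped as well, Theorem~\ref{main} still
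gives the equivalences whenever $\theta_f<1$.
\end{remark}

When $\theta_f\ge1$, quadratic growth may be too weak to imply (v). The right
substitute compares $x$ with points near the segment $[\ox,x]$, and not only with
its endpoint $\ox$.

\begin{definition}
The function $f$ has \emph{radial quadratic growth} at $\ox$ with modulus
$\kappa>0$ if the following holds for all $\lambda\in(0,1)$ and $\ve>0$. For each
$x$ sufficiently close to $\ox$ with $f(x)\le f(\ox)+\ve^{-1}\|x-\ox\|^2$, there
is $x'$ such that
$$\|x'-\ox-\lambda(x-\ox)\|\le\ve\|x-\ox\|,\qquad
f(x)\ge f(x')+\tfrac\kappa2(1-\lambda^2)\|x-\ox\|^2.$$
The supremum of such $\kappa$ is denoted by $\RQG(f;\ox)$.
\end{definition}

\begin{theorem}\label{radial}
Let $f$ be asymptotically prox-regular at $\ox$ for $0$. Then {\rm(v)} holds if
and only if $f$ has radial quadratic growth at $\ox$. In that case
$\RQG(f;\ox)=\beta(f)$.
\end{theorem}

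\begin{proof}
Suppose that $f$ has radial quadratic growth with modulus $\kappa$. Take
sequences as in \eqref{seq} with $\|w\|=1$, and fix $\lambda\in(0,1)$. Since
$\Delta_{t_k}f(w_k)$ is bounded above, letting $\ve$ tend to $0$ slowly yields
$u_k\to\lambda w$ with
$$\Delta_{t_k}f(u_k)-\Delta_{t_k}f(w_k)\le-\kappa(1-\lambda^2)\|w_k\|^2$$
for large $k$. By \eqref{lim},
$\kappa(1+\lambda)\le2\la z,w\ra+(1-\lambda)\rho(w)$. Letting $\lambda\uparrow1$,
we obtain $\beta(f)\ge\kappa$.

Conversely, let $0<\kappa<\gamma<\beta(f)$. Suppose that radial growth with
modulus $\kappa$ fails for some $\lambda$ and $\ve$. Then there are
$t_k\downarrow0$ and unit vectors $w_k\to w$ such that $\Delta_{t_k}f(w_k)$ has a
finite limit $\eta$, and
\begin{equation}\label{wall}
\Delta_{t_k}f(u)>\Delta_{t_k}f(w_k)-\kappa(1-\lambda^2)
\quad\text{for all }u\in\B_\ve(\lambda w_k).
\end{equation}
By Lemma~\ref{gen} there is $c>0$ with $\gamma+c<\alpha(f)$. Choose $N>1$ and
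$M>0$ with $cN^2>\eta$ and $M\ve^2/4>\eta$. Write $u^\perp:=u-\la u,w\ra w$ and
put
$$K:=\{u\mid\la u,w\ra\ge\lambda,\ \|u\|\le N\},\qquad
G_k(u):=\Delta_{t_k}f(u)-\gamma\la u,w\ra^2+M\|u^\perp\|^2.$$
Then $G_k(w_k)\to\eta-\gamma$. For large $k$ we have $w_k\in K$ and
$G_k(u)\ge c\|u\|^2+M\|u^\perp\|^2$ on $K$.

Let $u$ be a boundary point of $K$. If $\|u\|=N$ or $\|u^\perp\|\ge\ve/2$, then
$G_k(u)>\eta$. Otherwise $\la u,w\ra=\lambda$ and $\|u-\lambda w\|<\ve/2$, and
\eqref{wall} gives
$$G_k(u)>\Delta_{t_k}f(w_k)-\gamma+(\gamma-\kappa)(1-\lambda^2).$$
So for large $k$, $G_k$ attains its minimum over $K$ at an interior point $u_k$.
By Fermat's rule,
$$t_k\big(\gamma\la u_k,w\ra w-Mu_k^\perp\big)\in\widehat\partial f(\ox+t_ku_k).$$
A cluster point $u\in K$ of $(u_k)$ is nonzero, and
$z:=\gamma\la u,w\ra w-Mu^\perp$ belongs to $D\partial f(\ox|0)(u)$. But
$\la z,u\ra\le\gamma\|u\|^2$, which contradicts $\gamma<\beta(f)$.
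\end{proof}

The discussion preceding \cite[Theorem 3.3]{CHNT21} asks whether (iv) implies (v)
in general. It does not, even for weakly convex functions. In particular, (v)
cannot be replaced by (iv) in Theorem~\ref{radial}.

\begin{example}[Pointwise positive definiteness need not be uniform]
Let $C:=\{x\in\R^2\mid0\le81x_2\le x_1\}$, and put
$$p(t):=\int_0^ts\big(1-\cos(5\ln s)\big)ds,\qquad
h(t):=t^{3/2}\big(2-\sin(5\ln t)\big),\qquad h(0):=0.$$
Define $f(x):=p(x_1)-h(x_1)\sqrt{x_2}$ on $C$ and $f:=\infty$ elsewhere. On $C$
the function $f$ is continuous and $O(\|x\|^2)$, so $0\in\partial_pf(0)$. In the
interior of $C$ we have $f_{22}>0$, and the Schur complement
$$f_{11}-f_{12}^2/f_{22}=p''(x_1)-\big(h''+(h')^2/h\big)(x_1)\sqrt{x_2}$$
is bounded. Hence $f+\frac r2\|\cdot\|^2$ is convex for some $r$. It follows that
$\partial f(x)=\emptyset$ if $x_1>0=x_2$, since the slope in the direction
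$(0,1)$ is $-\infty$ there. For $x\in C$ with $x_2>0$ we have
$\partial f(x)=\nabla f(x)+N_C(x)$, where $\nabla f$ is the gradient of the
formula and $N_C(x)\perp x$.

For such $x$ put $q:=\sqrt{x_2/x_1}\le\frac19$, $\zeta:=5\ln x_1$ and
$d:=1-\cos\zeta$. Since $2|\sin\zeta|\le2\sqrt{2d}\le\frac12+4d$, every
$v\in\partial f(x)$ satisfies
\begin{equation}\label{ex}
\la v,x\ra/x_1^2=d+q(5\cos\zeta+2\sin\zeta-4)\ge d+q(\tfrac12-9d)\ge q/2.
\end{equation}
Let $z\in D\partial f(0|0)(w)$ with $w\ne0$. Then $w\in C$. The case $w_2=0$ is
impossible, because $|\partial f/\partial x_2|\ge x_1/(2q)$ in the interior of
$C$ would make $z_k$ in \eqref{seq} unbounded. So $w_2>0$, and \eqref{ex} gives
$\la z,w\ra\ge\frac12w_1^{3/2}w_2^{1/2}>0$. Thus (iv) holds.

On the other hand, $f(tx)=t^2f(x)$ for $t=e^{-2\pi k/5}$, $k\in\mathbb N$. For
$w=(1,q^2)$ with $0<q<\frac19$, this gives $z:=\nabla f(w)\in D\partial f(0|0)(w)$.
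By \eqref{ex}, $\la z,w\ra=q$. Letting $q\downarrow0$ shows that (v) fails.
\end{example}

Our last result allows any gap between $a$ and $b$ and retains the exact modulus
formula. Following Gfrerer and Outrata \cite{GO21}, we call $\partial\psi$
\emph{semismooth$^*$} at $\bar p=(\ox,\ov)$ if $G:=\gph\partial\psi$ is closed
near $\bar p$ and, for every $\ve>0$,
\begin{equation}\label{sms}
|\la\nu,p-\bar p\ra|\le\ve\|\nu\|\|p-\bar p\|
\end{equation}
for all $p\in G$ near $\bar p$ and all regular normals $\nu$ to $G$ at $p$.

A locally Lipschitz function $\psi$ is \emph{path differentiable} if, along every
Lipschitz arc $x(\cdot)$, one has $(\psi\circ x)'(s)=\la v,\dot x(s)\ra$ for
almost all $s$ and all $v\in\partial\psi(x(s))$. Locally Lipschitz functions that
are subdifferentially regular or definable have this property
\cite[Section 5]{DDKL20}.

\begin{theorem}\label{ss}
Let $f=\varphi+\psi$, where $\varphi$ is twice differentiable at $\ox$ in the
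extended sense, $\ov:=-\nabla\varphi(\ox)\in\partial_p\psi(\ox)$, and
$\partial\psi$ is semismooth$^*$ at $(\ox,\ov)$. Assume that either

{\rm(a)} $\psi$ is Lipschitz and path differentiable around $\ox$, or

{\rm(b)} $\psi$ is asymptotically prox-regular at $\ox$ for $\ov$.

\noindent Then {\rm(i)--(vi)} are equivalent, and they imply
$\QG(f;\ox)=\beta(f)=\sigma(f)$.
\end{theorem}

\begin{proof}
After a translation and the transfer of an affine function from $\psi$ to
$\varphi$, we have $\ox=\ov=0$ and $\psi(0)=0$. We shall prove that
\begin{equation}\label{euler}
2\psi(x)\le\la v,x\ra+o(\|(x,v)\|^2)\quad\text{as }(x,v)\to0\text{ in }G.
\end{equation}
Along the sequences \eqref{seq}, this gives $d^2\psi(0|0)(w)\le\la z,w\ra$ for
$z\in D\partial\psi(0|0)(w)$. Then $\alpha(f)\le\beta(f)$ by \eqref{sum}. Since
$0\in\partial_pf(0)$, Lemma~\ref{gen} yields the theorem.

We use the weak invariance theorem \cite[Chapter 4, Theorem 2.10]{CLSW98}. Let
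$S$ be closed, and let $\Phi$ be bounded and upper semicontinuous with nonempty
compact convex values. Suppose that $\min_{q\in\Phi(p)}\la\nu,q\ra\le0$ for every
$p\in S$ and every proximal normal $\nu$ to $S$ at $p$. Then each point of $S$ is
the initial point of a solution of $\dot p\in\Phi(p)$ on $[0,\infty)$ that stays
in $S$.

Fix $\ve\in(0,\frac12)$. Choose $\delta>0$ such that $G\cap2\delta\B$ is closed
and \eqref{sms} holds on it. We also require that the properties in (a), or
inequality \eqref{apr} in case (b), hold on the balls of radius $2\delta$. Let
$\chi$ be a continuous function with values in $[0,1]$, equal to $1$ on
$\delta\B$ and to $0$ for $\|p\|\ge2\delta$. By \eqref{sms}, the invariance
theorem applies to
$$S:=G\cup\{p\mid\|p\|\ge2\delta\},\qquad
\Phi(p):=\chi(p)\big(-p+\ve\|p\|\B\big).$$
Let $p(s)=(x(s),v(s))$ be the resulting solution from
$p_0=(x_0,v_0)\in G\cap\delta\B$. Since
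$\frac d{ds}\|p\|^2\le-\chi(p)\|p\|^2$, the norm $\|p\|$ is nonincreasing. So the
solution stays in $G\cap\delta\B$, and
$$\|\dot p+p\|\le\ve\|p\|,\qquad\|\dot p\|\le2\|p\|,\qquad
\|p(s)\|^2\le e^{-s}\|p_0\|^2.$$
Put $I:=-\int_0^\infty\la v,\dot x\ra\,ds$. We have
$\la v_0,x_0\ra=-\int_0^\infty(\la v,\dot x\ra+\la\dot v,x\ra)\,ds$ and
$(-v,x)\perp p$. Hence
\begin{equation}\label{area}
2I-\la v_0,x_0\ra=\int_0^\infty\la(-v,x),\dot p+p\ra\,ds\le\ve\|p_0\|^2.
\end{equation}

In case (a), $\psi(x_0)=I$, and \eqref{euler} follows.

In case (b), put $h:=\sqrt\ve$ and $p_j=(x_j,v_j):=p(jh)$. On $[jh,(j+1)h]$ we
have $\|p(s)-p_j\|\le2h\|p_j\|$. So \eqref{apr} gives
\begin{align*}
\psi(x_j)-\psi(x_{j+1})&\le\la v_j,x_j-x_{j+1}\ra+(2\|R\|+2)\ve\|p_j\|^2\\
&\le-\int_{jh}^{(j+1)h}\la v,\dot x\ra\,ds+(2\|R\|+6)\ve\|p_j\|^2.
\end{align*}
Moreover $\sum_{j\ge0}\|p_j\|^2\le2\|p_0\|^2/h$, and $\limsup_j\psi(x_j)\le0$ by
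\eqref{apr} with $x'=0$. Summing over $j$ yields
$\psi(x_0)\le I+(4\|R\|+12)\sqrt\ve\,\|p_0\|^2$. Together with \eqref{area}, this
proves \eqref{euler}.
\end{proof}

\begin{remark}
Integration along an arc in the graph of the subdifferential is the method of
\cite{DI15}, where the arc comes from semi-algebraic selection. For prox-regular
functions, expansions of the type \eqref{euler} are known from the analysis of
semismooth$^*$ Newton methods; see \cite{G24}.
\end{remark}

\begin{example}[Neither asymptotically prox-regular nor twice epi-differentiable]
Near $0\in\R^2$ let
$$\psi(x):=\chi(x)-|x_1x_2|,\qquad\chi(x):=\|x\|^2\omega(\|x\|),\qquad
\omega(t):=\sin\ln\ln(1/t),$$
with $\chi(0):=0$. This is the sum of a $C^1$ function and a locally Lipschitz
semi-algebraic one, so it is path differentiable. Also $0\in\partial_p\psi(0)$
and $\partial\psi(0)=\{0\}$.

The graph of the subdifferential of $-|x_1x_2|$ is a closed cone. Let
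$(\nu_1,\nu_2)$ be a regular normal to $\gph\partial\psi$ at $(x,v)$ with
$x\ne0$. Then $(\nu_1+\nabla^2\chi(x)\nu_2,\nu_2)$ is a regular normal to that
cone at $(x,v-\nabla\chi(x))$, and so it is orthogonal to this point. Hence
$$\la\nu_1,x\ra+\la\nu_2,v\ra=\la\nu_2,\nabla\chi(x)-\nabla^2\chi(x)x\ra
=\|\nu_2\|\,o(\|x\|),$$
and $\partial\psi$ is semismooth$^*$ at $(0,0)$.

Locally uniformly in $u$, we have
$\Delta_t\psi(u)=2\omega(t)\|u\|^2-2|u_1u_2|+o(1)$. So $\psi$ is not twice
epi-differentiable. Inequality \eqref{lim} fails for every $R$: take
$\omega(t_k)=0$, $w=(1,0)$, $z=(0,-1)$ and $u=(1,-s)$ with small $s>0$.
Nevertheless, Theorem~\ref{ss} applies to $f=\frac c2\|\cdot\|^2+\psi$.
Assertions (i)--(vi) hold exactly when $c>3$, and the subregularity modulus is
then $1/(c-3)$.
\end{example}

\section{Conclusion}

For asymptotically prox-regular functions, the condition $\theta_f<1$ can replace
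twice epi-differentiability in the equivalence of quadratic growth, strong metric
subregularity at a local minimizer, and positive definiteness of the subgradient
graphical derivative. Among conditions on the two second subderivatives and the
matrix $R$, it is optimal in the sense of Theorem~\ref{opt}. Beyond this
threshold, uniform positive definiteness corresponds to radial quadratic growth,
and semismoothness$^*$ restores the full equivalence. Our arguments rescale
around a single point and use compactness of the unit sphere. Whether similar
thresholds exist for non-isolated minimizers, or in infinite dimensions, is left
open.

\end{document}
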